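\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\code}{\mathcal{C}}

\begin{document}
\title{On Equivalence of Binary Channels with Hidden States under Maximum Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two channels are $n$-equivalent if maximum likelihood decoding (MLD) makes the same decisions on both, for every code of length $n$. The memoryless binary asymmetric channels form $\Theta(n^2)$ classes, and whole curves of them are equivalent for every $n$. We study nondegenerate binary asymmetric channels driven by a hidden finite Markov chain with positive transition probabilities. We prove that such a channel, if its memory is infinite, is determined within this class by its MLD decisions. Length $n$ determines it to within $e^{-\Omega(\sqrt n)}$, and to within $e^{-\Omega(n)}$ when its transfer matrices are invertible. In a connected analytic family the number of classes is therefore either polynomially bounded or at least $e^{\Omega(\sqrt n)}$. It is $e^{\Theta(\sqrt n)}$ for the Gilbert channels and $e^{\Theta(n)}$ for the Gilbert--Elliott channels. Consequences for random linear codes are also derived.
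\end{abstract}

\section{Introduction}

Let $BAC(p,q)$ be the memoryless binary channel that turns $0$ into $1$ with probability $p$ and $1$ into $0$ with probability $q$. A \emph{hidden Markov binary asymmetric channel} (HBAC) has states $1,\dots,M$. The state follows a stationary Markov chain with transition matrix $T$, independent of the input and unseen by the receiver. In state $s$ the channel acts as $BAC(p_s,q_s)$. Throughout the paper the following conditions are part of the definition:
\begin{itemize}
\item all entries of $T$ are positive;
\item $p_s+q_s\le1$ for every $s$;
\item each of $p_s$, $q_s$ and $1-p_s-q_s$ is positive for at least one $s$.
\end{itemize}
The standard models of burst noise, due to Gilbert \cite{Gi} and Elliott \cite{El}, are examples with two states.

Qureshi, Costa, Rodrigues and Firer \cite{QCRF} asked which channels share the same maximum likelihood (ML) decoder, and answered the question for memoryless binary channels. There the decoder depends only on
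\[
S(p,q)=\frac{\ln(1-p)-\ln q}{\ln(1-q)-\ln p},
\]
and the number of different decoders of length $n$ grows quadratically. The geometry of this equivalence for arbitrary transition matrices is studied in \cite{DF}. A polynomial bound is also known for hidden Markov models when the task is to find the most likely hidden path \cite{EW}. That bound does not apply to MLD, which sums over the hidden paths. Work on universal decoding \cite{FL,LZ} shows that the random coding exponent of a finite-state channel can be attained without knowing the channel, but it does not determine which channels share a decoder. To our knowledge, the equivalence problem has not been treated before for channels with hidden states.

We show that infinite memory changes the answer completely, whatever the number of states. Here the memory is \emph{finite} if the law of the next output depends only on a bounded number of past inputs and outputs. An HBAC is \emph{nonsingular} if $T$ is invertible and $0<p_s,q_s<1$ for all $s$. The results address two questions.

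\begin{enumerate}
\item \emph{How well must the channel be known in order to perform MLD?} An HBAC with infinite memory shares its ML decoders of all lengths with no other HBAC. Equivalence at length $n$ forces two such channels to be within $Ce^{-c\sqrt n}$ of each other, and within $Ce^{-cn}$ if one is nonsingular (Theorem~\ref{main}). For nonsingular Gilbert--Elliott channels, decoding with any other such channel also lowers the rate achieved by random linear codes (Theorem~\ref{rate}). By comparison, all binary symmetric channels have the same decoder.

\item \emph{How many decoders are there?} For a nonconstant connected analytic family of HBACs, the number is polynomially bounded if every member has finite memory, and at least $e^{c\sqrt n}$ otherwise. It is exponential if some member is nonsingular and not memoryless (Theorem~\ref{count}). The Gilbert channels show that this gap is sharp. For the Gilbert--Elliott channels, a single random linear code already has exponentially many ML decoders (Corollary~\ref{onecount}).
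\end{enumerate}

The proofs rest on one observation. A symbol far in the past changes a log-likelihood ratio by an exponentially small amount. Sums of such changes produce pairs of words whose likelihoods are extremely close, and the decoder must rank these pairs correctly. The construction uses Levitzki's theorem on matrix semigroups and the thickness argument for sums of Cantor sets \cite{CHM,As}. The count of renewal sequences by integer partitions follows Csisz\'ar and Shields \cite{CS}.

Section II introduces the equivalence relation and the local log-likelihood ratio. Section III proves that the decoder determines the channel, and counts the classes. Section IV treats random linear codes and the scope of the results. Two preparatory lemmas are proved in the Appendix.

\section{$n$-equivalence of channels with hidden states}

A \emph{letter} is a pair $a=(x,y)\in\F_2^2$ consisting of an input and an output. Let $D_a$ be the diagonal matrix whose $s$-th entry is the probability of output $y$ given input $x$ in state $s$. Put $A_a=D_aT$, and $A_w=A_{w_1}\cdots A_{w_n}$ for a word $w$. If $\mu$ is the stationary row vector of $T$ and $w$ has inputs $x$ and outputs $y$, then
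\[
W(w):=\Pr\nolimits_W(y|x)=\mu A_w\one .
\]
Two HBACs are regarded as equal if these numbers agree for all $w$. Note that $A_{(x,0)}+A_{(x,1)}=T$, and that $W$ is nonsingular exactly when all the transfer matrices $A_a$ are invertible.

\begin{definition}[\cite{QCRF}]
The channels $W$ and $W'$ are \emph{$n$-equivalent} if $\arg\max_{x\in\code}\Pr_W(y|x)=\arg\max_{x\in\code}\Pr_{W'}(y|x)$ for all $\code\subseteq\F_2^n$ and $y\in\F_2^n$. The equivalence classes are the \emph{decision criteria of order $n$}.
\end{definition}

Codes with two words show that $n$-equivalence means that $\Pr(y|x)-\Pr(y|x')$ has the same sign for both channels, for all $x,x',y\in\F_2^n$.

For $0<\kappa<1$ we call $W$ \emph{$\kappa$-regular} if the entries of $T$ and the three numbers $\max_s p_s$, $\max_s q_s$, $\max_s(1-p_s-q_s)$ are all at least $\kappa$. Every HBAC is $\kappa$-regular for small $\kappa$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $W$ and $\kappa$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

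For finite words $u,v$, let $\phi_u$ be the row $\mu A_u$ and $\psi_v$ the column $TA_v\one$, each normalized to have sum $1$. Define
\[
V_{u,v}(a)=\frac{\phi_uD_a\psi_v}{\phi_u\psi_v},\qquad\text{so that}\qquad
\frac{W(uav)}{W(ua'v)}=\frac{V_{u,v}(a)}{V_{u,v}(a')}.
\]
Thus $V_{u,v}$ is a mixture of the channels $BAC(p_s,q_s)$. It is the BAC seen at a position with past $u$ and future $v$. Two pasts \emph{agree to depth $m$} if they are equal or have the same last $m$ letters. For futures we use the first $m$ letters.

\begin{lemma}\label{decay}
Let $W$ be $\kappa$-regular and $\tau=(1-\kappa)/(1+\kappa)$.
\begin{itemize}
\item[i)] The entries of $\phi_u$ are at least $\kappa$. If $V_{u,v}=BAC(p,q)$, then $p$, $q$ and $1-p-q$ are at least $\kappa^3$.
\item[ii)] If $u,v$ are replaced by words that agree with them to depth $m$, the logarithms of the entries of $\phi_u$, $\psi_v$ and $V_{u,v}$ change by at most $C\tau^m$, where $C$ depends only on $\kappa$.
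\end{itemize}
\end{lemma}

Hence these objects extend continuously to left-infinite $u$ and right-infinite $v$, with the same bounds. Write $V_u=V_{u,\emptyset}$. Then $\phi_uA_a=V_u(a)\phi_{ua}$ and
\begin{equation}\label{chain}
W(w|u):=\phi_uA_w\one=\prod_t V_{uw_1\cdots w_{t-1}}(w_t).
\end{equation}
Objects belonging to a second channel $W'$ carry a prime. We compare channels by
\[
d(W,W')=\sup\{|V_u(a)-V'_u(a)|: u\text{ left-infinite},\ a\in\F_2^2\}.
\]
This is a metric. Indeed $W(w)=\lim_j\phi_uT^jA_w\one$, and each term of this sequence is a sum of products of the form \eqref{chain}.

\begin{definition}
The channel $W$ has \emph{memory at most $k$} if $V_u$ depends only on the last $k$ letters of the left-infinite word $u$. It is \emph{memoryless} if $k=0$ works, and has \emph{infinite memory} if no $k$ works.
\end{definition}

\begin{definition}
A \emph{context} is a triple $\omega=(u,y,v)$, where $u$ is left-infinite, $y\in\F_2$, and $v$ is finite or right-infinite. Its \emph{local log-likelihood ratio} is
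\[
\Lambda(\omega)=\ln V_{u,v}(y,y)-\ln V_{u,v}(y+1,y).
\]
The compact set of contexts with infinite future is denoted by $\Omega$.
\end{definition}

For $BAC(p,q)$ the function $\Lambda$ takes the values $\ln\frac{1-p}{q}$ and $\ln\frac{1-q}{p}$, whose ratio is $S(p,q)$. In general Lemma~\ref{decay} gives
\begin{equation}\label{range}
\ln(1+\kappa^3)\le\Lambda\le L:=3\ln(1/\kappa).
\end{equation}

\begin{lemma}\label{memory}
\begin{itemize}
\item[i)] $W$ has memory at most $k$ if and only if, on $\Omega$, the value $\Lambda(u,y,v)$ depends on $u$ only through its last $k$ letters.
\item[ii)] If $W$ is not memoryless, there are a left-infinite $u$, a finite $v$, and letters $a,a'$ with the same output, such that $V_{uav}\ne V_{ua'v}$.
\end{itemize}
\end{lemma}

We call $W$ \emph{symmetric} if $p_s=q_s$ for all $s$. Then $\Pr_W(y|x)=P(x+y)$ for a noise law $P$, and we replace each letter by its noise bit, writing $A_0$ and $A_1$. In the two examples below the states are $G,B$ and
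\[
T=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad 0<\alpha,\beta<1 .
\]

\begin{example}\label{GE}
The \emph{Gilbert--Elliott channels} are the symmetric channels with $0<p_G<p_B<1/2$. They are nonsingular when $\alpha+\beta\ne1$. In that case they are not memoryless, since consecutive noise bits have covariance $\mu_G\mu_B(p_B-p_G)^2(1-\alpha-\beta)\ne0$.
\end{example}

\begin{example}\label{Gil}
The \emph{Gilbert channels} are the symmetric channels with $0=p_G<p_B<1/2$. Here $A_1$ has rank one, and after an error $\phi_u$ equals $\phi=(0,1)T$. Let $\alpha+\beta\ne1$ and $f_j=\phi A_0^j\one$. Then
\[
f_jf_{j+2}-f_{j+1}^2=(\det A_0)^j\,\det\begin{pmatrix}\phi\\ \phi A_0\end{pmatrix}\det\begin{pmatrix}\one& A_0\one\end{pmatrix}\ne0 .
\]
Indeed, $A_0$ is invertible, $\phi D_0$ is not a multiple of $(0,1)$, and $A_0\one$ is not constant. So $f_{j+1}/f_j$ is not eventually constant, and the memory is infinite.
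\end{example}

\section{Determining the channel from its decision criterion}

Let $\Delta=\{\Lambda(\omega)-\Lambda(\omega'):\omega,\omega'\in\Omega\}$. This set is symmetric and contains $0$.

\begin{definition}
The channel $W$ is \emph{$(k,\varepsilon)$-dense} if every point of $[-2L-2,2L+2]$ is within $\varepsilon$ of a sum of $k$ elements of $\Delta$.
\end{definition}

\begin{lemma}\label{dense}
Let $W$ be a $\kappa$-regular HBAC with $M$ states.
\begin{itemize}
\item[i)] Either $W$ has memory at most $M^2$, or its memory is infinite. In the second case, for every $0<\varepsilon\le1$ it is $(k,\varepsilon)$-dense with some $k\le C\ln(2/\varepsilon)$.
\item[ii)] If $W$ is nonsingular and not memoryless, it is $(k,0)$-dense for some $k$. In particular its memory is infinite.
\end{itemize}
\end{lemma}

\begin{proof}
For $y\in\F_2$ and an infinite future $v$ put
\[
\xi=D_{(y,y)}\psi_v,\qquad \xi'=D_{(y+1,y)}\psi_v,\qquad \eta_{y,v}=\xi\otimes\xi'-\xi'\otimes\xi .
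\]
For a finite word $w$ put $B_w=A_w\otimes A_w$ and $\nu_w=\|A_w\xi\|_1$. We have $e^{\Lambda(uw,y,v)}=\phi_uA_w\xi/\phi_uA_w\xi'$. By Lemma~\ref{decay} and \eqref{range}, numerator and denominator are both $\asymp\nu_w$. Therefore
\begin{equation}\label{inter}
|\Lambda(uw,y,v)-\Lambda(u'w,y,v)|\asymp\frac{|(\phi_u\otimes\phi_{u'})B_w\eta_{y,v}|}{\nu_w^2}.
\end{equation}
Also $\nu_{aw}\asymp\phi_uA_aA_w\xi=V_u(a)\phi_{ua}A_w\xi\asymp\nu_w$.

Let $\mathcal E$ be the span of the rows $\phi_u\otimes\phi_{u'}$, where $u,u'$ are left-infinite. It is invariant under right multiplication by each $B_a$.

\emph{Proof of i).} Let $\mathcal N$ be the invariant subspace of rows in $\mathcal E$ that annihilate all the vectors $B_w\eta_{y,v}$. By \eqref{inter} and Lemma~\ref{memory}, the memory is at most $k$ exactly when every $B_z$ with $|z|=k$ acts as zero on $\mathcal E/\mathcal N$.

Levitzki's theorem states that a semigroup of nilpotent matrices is strictly triangular in some basis \cite{RR}. So if every $B_z$ with $z$ nonempty is nilpotent on $\mathcal E/\mathcal N$, the memory is at most $h:=M^2$.

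Otherwise some $B_z$ is not nilpotent there, and the memory is infinite. We can then choose $u,u',w,y,v$ so that
\[
b_j=(\phi_u\otimes\phi_{u'})B_z^jB_w\eta_{y,v}
\]
satisfies $b_h\ne0$. By the Cayley--Hamilton theorem, $(b_j)_{j\ge h}$ obeys a linear recurrence of order at most $h$ with nonzero constant coefficient. Hence $|b_j|\le C\max(|b_{j+1}|,\dots,|b_{j+h}|)$ for $j\ge h$. Put
\[
m_j=\max_{j\le i<j+h}|\Lambda(uz^iw,y,v)-\Lambda(u'z^iw,y,v)|\ \in\Delta .
\]
By \eqref{inter}, $m_h>0$ and $m_{j+1}\ge cm_j$ for $j\ge h$. By Lemma~\ref{decay}, $m_j\to0$. After decreasing $c$, the set $\Delta$ therefore meets $[ct,t]$ for every $0<t\le2L+2$. Subtracting such an element multiplies the remainder by at most $1-c$. So $C\ln(2/\varepsilon)$ steps bring any starting value within $\varepsilon$ of zero.

\emph{Proof of ii).} By Lemma~\ref{memory} we can fix $y,v$ such that $f(u)=\Lambda(u,y,v)$ is not constant. Let $I(w)$ be the smallest closed interval containing all the values $f(uw)$. Each $B_a$ is invertible on $\mathcal E$, and $\sup_{u,u'}|(\phi_u\otimes\phi_{u'})\,\cdot\,|$ is a norm on the dual of $\mathcal E$. So \eqref{inter} gives a constant $0<c_1\le1$ with
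\[
|I(aw)|\ge c_1|I(w)|\qquad\text{for all }a,w .
\]
Moreover $I(aw)\subseteq I(w)$, each endpoint of $I(w)$ belongs to some $I(aw)$, and $|I(w)|\le C\tau^{|w|}$.

Let $k\ge1+1/c_1$ and $t\in kI(\emptyset)$. Starting from empty words, we extend $w_1,\dots,w_k$ to the left while keeping two properties:
\[
t\in I(w_1)+\dots+I(w_k),\qquad \min_i|I(w_i)|\ge c_1\max_i|I(w_i)| .
\]
Suppose that $I(w_1)$ is the longest interval. The sum $K$ of the others has length at least $(k-1)c_1|I(w_1)|\ge|I(w_1)|$. So $I(w_1)+K$ is covered by the translates of $K$ by the two endpoints of $I(w_1)$. Thus $t\in I(aw_1)+K$ for some $a$, and replacing $w_1$ by $aw_1$ keeps both properties.

The longest interval is refined at every step, so all lengths tend to zero. By compactness, $t$ is a sum of $k$ values of $f$. Subtracting two such sums shows that every number of absolute value at most $k|I(\emptyset)|$ is a sum of $k$ elements of $\Delta$. It remains to take $k$ large. Finally, every $I(w)$ has positive length, so the memory is infinite.
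\end{proof}

A \emph{list} is a finite sequence of pairs $(\sigma_i,\omega_i)$, where $\sigma_i=\pm1$ and all contexts, except possibly the last, lie in $\Omega$. Its \emph{shape} consists of the number of terms and the length of the future of the last context. The next definition isolates the information that a decoder provides. The offsets $\zeta,\zeta'$ are zero in Theorem~\ref{main} and are needed only in Section IV.

\begin{definition}
The channel $W'$ is \emph{$(J,j,\varepsilon)$-compatible} with $W$ if the following holds for each shape with at most $J$ terms whose last future is infinite or has length at most $j$. There are real numbers $\zeta,\zeta'$ with $|\zeta|\le L$ such that, for every list of that shape, the sums
\[
F=\zeta+\sum_i\sigma_i\Lambda(\omega_i),\qquad F'=\zeta'+\sum_i\sigma_i\Lambda'(\omega_i)
\]
satisfy $F\ge\varepsilon\Rightarrow F'>-\varepsilon$ and $F\le-\varepsilon\Rightarrow F'<\varepsilon$.
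\end{definition}

\begin{lemma}\label{rigid}
Let $W,W'$ be $\kappa$-regular, with $W$ not memoryless. There are $C_1$, $j_0$ and $C$, depending only on $W$ and $\kappa$, with the following property. If $0<\varepsilon\le1$, $W$ is $(k,\varepsilon)$-dense, and $W'$ is $(C_1k,j_0,\varepsilon)$-compatible with $W$, then $d(W,W')\le Ck\varepsilon$.
\end{lemma}

\begin{proof}
Fix $u,a,a',v$ as in Lemma~\ref{memory}(ii), and put $j_0=|v|+1$.

\emph{Step 1: $\Lambda'$ is almost proportional to $\Lambda$.} Fix $\omega_0\in\Omega$ and let $\lambda=\Lambda'(\omega_0)/\Lambda(\omega_0)$. By \eqref{range}, $\lambda\asymp1$. Put $Q=\Lambda'-\lambda\Lambda$ and $E=\max_\Omega|Q|$.

Take a list with $|\sum\sigma_i\Lambda(\omega_i)|\le L$, with at most $(C_1-2)k$ terms, and with last future infinite or of length at most $j_0$. We prefix exactly $2k$ terms from $\Omega$. This fixes the shape, and hence $\zeta,\zeta'$.

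By density we can choose the new terms so that $F\in[\varepsilon,3\varepsilon]$, which gives $F'-\lambda F\ge-C\varepsilon$. We can also choose them so that $F\in[-3\varepsilon,-\varepsilon]$, which gives $F'-\lambda F\le C\varepsilon$. In both cases the new terms contribute at most $2kE$ in absolute value to $F'-\lambda F$. So the original list satisfies
\[
\Big|\zeta'-\lambda\zeta+\sum_i\sigma_iQ(\omega_i)\Big|\le2kE+C\varepsilon .
\]
The same holds with all $\sigma_i$ reversed. Subtracting, we get
\begin{equation}\label{disc}
\Big|\sum_i\sigma_iQ(\omega_i)\Big|\le2kE+C\varepsilon .
\end{equation}

Choose $\omega_*\in\Omega$ with $|Q(\omega_*)|=E$. Apply \eqref{disc} to $2k+1$ copies of $(+1,\omega_*)$ and $\lfloor(2k+1)\Lambda(\omega_*)/\Lambda(\omega_0)\rfloor$ copies of $(-1,\omega_0)$. This list is admissible if $C_1$ is large. Since $Q(\omega_0)=0$, we obtain $(2k+1)E\le2kE+C\varepsilon$, that is, $E\le C\varepsilon$. Applying \eqref{disc} to lists with one term now gives
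\begin{equation}\label{edge}
|Q(\omega)|\le\varepsilon_1:=Ck\varepsilon\quad\text{for every context with future of length at most }j_0 .
\end{equation}
We may assume $\varepsilon_1\le1$, since $d\le1$.

\emph{Step 2: $\lambda$ is almost $1$.} For a left-infinite $z$ and a letter $b$, put $g(z,b)=\ln V'_z(b)-\lambda\ln V_z(b)$. By \eqref{edge}, changing one input of a word $w$ with $|w|\le j_0+1$ changes $\ln W'(w|z)-\lambda\ln W(w|z)$ by at most $\varepsilon_1$. We apply this to words of length one and, with $z=u$, to $av$ and $avb$. By \eqref{chain},
\begin{equation}\label{gauge}
|g(z,(0,y))-g(z,(1,y))|\le\varepsilon_1,\qquad |g(uav,b)-g(ua'v,b)|\le2\varepsilon_1 .
\end{equation}

Let $\gamma_y=\exp g(uav,(0,y))\asymp1$ and $\Phi(t)=\gamma_0t^\lambda+\gamma_1(1-t)^\lambda$. The rows of $V'_{uav}$ and $V'_{ua'v}$ sum to one. So \eqref{gauge} gives $|\Phi(t)-1|\le C\varepsilon_1$ at the four points
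\[
t=V_{uav}(x,0),\qquad t=V_{ua'v}(x,0),\qquad x\in\F_2 .
\]
In each of these two channels the value at $x=0$ exceeds the value at $x=1$, and the two channels differ. Hence at least three of the points are distinct. They depend only on $W$, so the second divided difference of $\Phi$ at them is $O(\varepsilon_1)$. By the mean value theorem, at some intermediate point $t$,
\[
|\lambda(\lambda-1)|\,\big(\gamma_0t^{\lambda-2}+\gamma_1(1-t)^{\lambda-2}\big)\le C\varepsilon_1 .
\]
Therefore $|\lambda-1|\le C\varepsilon_1$.

\emph{Step 3: the channels are close.} Fix any left-infinite $z$ and put $\gamma_y=\exp g(z,(0,y))$. By \eqref{gauge} and Step 2,
\[
V'_z(x,y)=\gamma_yV_z(x,y)+O(\varepsilon_1).
\]
Summing over $y$ gives $\sum_y(\gamma_y-1)V_z(x,y)=O(\varepsilon_1)$ for both inputs $x$. The matrix $V_z$ has determinant at least $\kappa^3$. Thus $\gamma_y=1+O(\varepsilon_1)$, and the lemma follows.
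\end{proof}

We can now prove the main result. The two channels need not have the same number of states.

\begin{theorem}\label{main}
Let $W$ be a $\kappa$-regular HBAC with infinite memory. There are $C,c>0$, depending only on $W$ and $\kappa$, such that the following holds for every $n$ and every $\kappa$-regular HBAC $W'$ that is $n$-equivalent to $W$.
\begin{itemize}
\item[i)] $d(W,W')\le Ce^{-c\sqrt n}$.
\item[ii)] If $W$ is nonsingular, then $d(W,W')\le Ce^{-cn}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m\ge j_0$ and take a list with at most $J$ terms. For each context $(u,y,v)$ form a \emph{window}. It consists of the last $m$ letters of $u$, a central letter with output $y$, and the first $m$ letters of $v$ (all of $v$ if it is shorter). Concatenate the windows and pad on the left to length $n$. This is possible if $J(2m+1)\le n$.

Let $w$ be the word in which the $i$-th central input equals the central output exactly when $\sigma_i=+1$. Let $w'$ be obtained from $w$ by flipping all central inputs. Flipping them one at a time and using Lemma~\ref{decay}, we get
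\begin{equation}\label{window}
\Big|\ln\frac{W(w)}{W(w')}-\sum_i\sigma_i\Lambda(\omega_i)\Big|\le CJ\tau^m ,
\end{equation}
and likewise for $W'$. The words $w,w'$ have the same outputs, so their log-likelihood ratio has the same sign for both channels. Hence $W'$ is $(J,j_0,\varepsilon)$-compatible with $W$, with $\zeta=\zeta'=0$, as soon as $CJ\tau^m<\varepsilon$.

Suppose that $W$ is $(k,\varepsilon)$-dense and take $J=C_1k$. Lemma~\ref{rigid} then gives
\[
d(W,W')\le Ck\varepsilon\qquad\text{whenever }n\ge Ck\ln(2k/\varepsilon).
\]
By Lemma~\ref{dense}(i) we may take $k\le C\ln(2/\varepsilon)$, so $\varepsilon=e^{-c\sqrt n}$ is allowed for small $c$ and large $n$. In the nonsingular case $k$ is constant by Lemma~\ref{dense}(ii), so $\varepsilon=e^{-cn}$ is allowed. Adjusting the constants absorbs the factor $k$ and the small values of $n$.
\end{proof}

\begin{corollary}
If an HBAC with infinite memory is $n$-equivalent to another HBAC for infinitely many $n$, then the two channels are equal.
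\end{corollary}

An \emph{analytic family} is a collection of HBACs $W_\theta$, indexed by a connected open set $\Theta$ in a Euclidean space, with a fixed number of states and with $T,p_s,q_s$ real analytic in $\theta$. Let $N(n)$ be the number of its decision criteria of order $n$.

\begin{theorem}\label{count}
For an analytic family whose members are not all equal, there are $C,c>0$ such that, for large $n$:
\begin{itemize}
\item[i)] if every member has finite memory, then $N(n)\le n^C$;
\item[ii)] otherwise $e^{c\sqrt n}\le N(n)\le e^{Cn}$;
\item[iii)] if some member is nonsingular and not memoryless, then $N(n)\ge e^{cn}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the following bound \cite{PR}: for fixed $l$, any $K$ real polynomials of degree at most $D$ in $l$ variables have $O((KD)^l)$ sign patterns in $\{-,0,+\}^K$.

A criterion is fixed by the signs of at most $8^n$ polynomials of degree $n+1$ in the entries of $\mu$ and of the $A_a$. Hence $N(n)\le e^{Cn}$.

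In case i), every member has memory at most $M^2$ by Lemma~\ref{dense}. For finite $u$ and any $j$, the identity $\mu=\mu T^j$ shows that $\phi_u$ is a convex combination of vectors $\phi_{zu}$ with $|z|=j$. Letting $j\to\infty$, we see that $V_u$ depends only on the last $M^2$ letters also for finite $u$ with $|u|\ge M^2$. By \eqref{chain}, every log-likelihood ratio of length $n$ is then a linear form in the numbers $\ln V_u(a)$ with $|u|\le M^2$, with integer coefficients in $[-n,n]$. There are polynomially many such forms, and hence polynomially many sign patterns.

In case ii), memory greater than $M^2$ is an open condition on $\theta$. So there is a closed ball $U\subset\Theta$ on which all members have infinite memory and are $\kappa$-regular for a common $\kappa$. By analyticity they are not all equal. Thus, for some $u$ and $a$, the continuous function $f(\theta)=V^\theta_u(a)$ maps $U$ onto a nontrivial interval.

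Let $U_j$ be the set of $\theta\in U$ for which Theorem~\ref{main}(i) holds with $C=j$ and $c=1/j$. These countably many sets cover $U$, so some $f(U_j)$ has positive outer measure. The part of $U_j$ in one criterion has an image of diameter at most $je^{-\sqrt n/j}$. This gives $N(n)\ge e^{c\sqrt n}$.

Being nonsingular and not memoryless is also an open condition. The same argument with Theorem~\ref{main}(ii) proves iii).
\end{proof}

\begin{corollary}\label{models}
The Gilbert channels have $e^{\Theta(\sqrt n)}$ decision criteria of order $n$. The Gilbert--Elliott channels have $e^{\Theta(n)}$.
\end{corollary}

\begin{proof}
By Examples~\ref{GE} and~\ref{Gil}, only the upper bound for the Gilbert channels remains. Since $A_1$ has rank one, $P(z)$ depends only on the initial and final runs of zeros in $z$ and on the multiset of gaps between consecutive ones. The gaps form a partition of an integer smaller than $n$, and there are $e^{O(\sqrt n)}$ such partitions. So only $e^{O(\sqrt n)}$ polynomials have to be compared, and the sign pattern bound applies.
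\end{proof}

By the covering argument above, Corollary~\ref{models} also shows that neither $\sqrt n$ in Theorem~\ref{main}(i) nor $n$ in Theorem~\ref{main}(ii) can be replaced by a function of faster growth.

\section{Further remarks}

\subsection{One code is enough}

The words compared in Theorem~\ref{main} are close in Hamming distance, so they never belong to the same good code. For symmetric nonsingular channels we now show that a typical linear code detects the same differences.

Fix $0<R<1$ and put $r=\lfloor(1-R)n\rfloor$. A \emph{random linear code of rate $R$} is the kernel $\code$ of a uniformly random $r\times n$ binary matrix. For distinct nonzero $z$, the events $z\in\code$ are pairwise independent and have probability $2^{-r}$. As in \cite{QCRF}, the \emph{standard ML decoder} returns the most likely codeword if it is unique, and fails otherwise.

\begin{theorem}\label{onecode}
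Let $W$ be a $\kappa$-regular, symmetric, nonsingular HBAC that is not memoryless. There are $C,c>0$, depending on $W,\kappa,R$, such that a random linear code $\code$ of rate $R$ has the following property with probability at least $1-Ce^{-cn}$. Every $\kappa$-regular symmetric HBAC $W'$ with the same standard ML decoder for $\code$ as $W$ satisfies $d(W,W')\le Ce^{-cn}$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. For $z\in\F_2^n$ put $\rho(z)=\ln(P(0^n)/P(z))$, and let $\mathcal B(t)=\{z:\rho(z)\le t\}$. By Lemma~\ref{decay}, changing a $0$ into a $1$ increases $\rho$ by an amount in $[\ln(1+\kappa^3),L]$.

Let $\ell=\lfloor\delta n\rfloor$, where $0<\delta<R/3$ is a small constant. Let $t$ be least such that $|\mathcal B(t)|\ge2^{r+3\ell}$. Since $\mathcal B(t)$ lies in a Hamming ball of radius $Ct$, we have $t\ge c_2n$ with $c_2>0$ independent of $\delta$. By monotonicity of $\rho$, the set
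\[
\mathcal F=\{f\in\F_2^{n-\ell}:f0^\ell\in\mathcal B(t)\}
\]
has at least $2^{r+2\ell}$ elements.

\emph{Splitting.} Cut $f\in\mathcal F$ at some position and write $f=g+g'$, with $g$ supported to the left of the cut and $g'$ to the right. Moving the cut by one place changes $\zeta=\rho(g'0^\ell)-\rho(g0^\ell)$ by at most $2L$, and the two extreme cuts give opposite values. Fix a cut with $|\zeta|\le L$.

Inserting the ones of $g'$ one at a time and summing the errors in Lemma~\ref{decay} gives $\rho(g0^\ell)+\rho(g'0^\ell)\le t+C$. Hence
\[
gz,\ g'z\in\mathcal B(t')\quad\text{for all }z\in\F_2^\ell,\qquad t'=t/2+L\ell+C .
\]

\emph{The set $\mathcal B(t')$ is small.} Put $\delta_0=c_2/(4L)$. For small $\delta$, the Hamming neighbourhood of radius $\delta_0n$ of $\mathcal B(t')$ lies in $\mathcal B(t-1)$, which has fewer than $2^{r+3\ell}$ elements.

By Harper's theorem \cite{Ha}, a set at least as large as a Hamming ball has neighbourhoods at least as large as those of the ball. So if $|\mathcal B(t')|>2^{r-3\ell}$, its neighbourhood has at least $2^{nh_2(x)-o(n)}$ elements. Here $h_2$ is the binary entropy function and
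\[
x=\min\{1/2,\ h_2^{-1}(1-R-3\delta)+\delta_0\}.
\]
For small $\delta$ we have $h_2(x)>1-R+3\delta$, a contradiction. Thus $|\mathcal B(t')|\le2^{r-3\ell}$.

\emph{Isolating a codeword.} Fix a nonzero $e\in\F_2^\ell$, and let $X$ count the $f\in\mathcal F$ with $fe\in\code$. Then $\mathbb EX\ge2^{2\ell}$. By Chebyshev's inequality, $X>\mathbb EX/2$ except with probability $4\cdot2^{-2\ell}$.

Call such an $f$ \emph{bad} if $\mathcal B(t')+\{gz:z\in\F_2^\ell\}$ contains a codeword other than $0$ and $fe$. This set has at most $2^{r-2\ell}$ elements, so the expected number of bad $f$ is at most $2^{-2\ell}\mathbb EX$. Apply Markov's inequality and take a union bound over $e$. Except with probability $6\cdot2^{-\ell}$, every nonzero $e$ has an $f\in\mathcal F$ with $fe\in\code$ that is not bad. Fix such a code.

\emph{Compatibility.} Given a shape, place its windows at the end of the last $\ell$ coordinates, with zeros before them. If $J(2m+1)+m\le\ell$, there are at least $m$ such zeros. Let $e$ mark the centres of the windows, and take the corresponding $f$, $g$, $g'$ and $\zeta$. Put $\zeta'=\ln(P'(g0^\ell)/P'(g'0^\ell))$.

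A list of this shape gives noise words $z$ and $z+e$ in $\F_2^\ell$. Suppose that $gz$ is received. The codewords $0$ and $fe$ correspond to the noise words $gz$ and $g'(z+e)$, which lie in $\mathcal B(t')$. All other codewords correspond to noise words outside $\mathcal B(t')$. So if one of $0,fe$ is strictly more likely than the other under $W$, the decoder returns it, and the same strict inequality holds under $W'$. By Lemma~\ref{decay} and \eqref{window},
\[
\Big|\ln\frac{P(gz)}{P(g'(z+e))}-\zeta-\sum_i\sigma_i\Lambda(\omega_i)\Big|\le CJ\tau^m,
\]
and likewise for $W'$ with $\zeta'$.

Take $k$ from Lemma~\ref{dense}(ii), $J=C_1k$, and $m$ a small constant multiple of $n$. Then $W'$ is $(J,j_0,e^{-cn})$-compatible with $W$, and Lemma~\ref{rigid} completes the proof.
\end{proof}

\begin{corollary}\label{onecount}
For each $0<R<1$ there is $c>0$ such that, with probability tending to one, the Gilbert--Elliott channels induce at least $e^{cn}$ different standard ML decoders on a random linear code of rate $R$.
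\end{corollary}

\begin{proof}
As in Theorem~\ref{count}, the same constants $\kappa,C,c$ work in Theorem~\ref{onecode} for a set of channels on which the values of some $V_u(a)$ have positive outer measure. Choose $\Omega(e^{cn})$ of these channels at mutual distances greater than $Ce^{-cn}$. By Markov's inequality, with probability tending to one the conclusion of Theorem~\ref{onecode} holds for at least half of them. Their decoders are pairwise different.
\end{proof}

\subsection{A wrong Gilbert--Elliott decoder loses rate}

For these channels, the rigidity of the decoder also appears in the achievable rate. We refer to \cite{SGSM} for background on mismatched decoding.

\begin{theorem}\label{rate}
Let $W\ne W'$ be nonsingular Gilbert--Elliott channels. There is a rate $R_0$, strictly below the capacity of $W$, with the following property. If a random linear code of rate $R\in(R_0,1)$ is used on $W$ with the standard ML decoder of $W'$, then the expected error probability tends to one.
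\end{theorem}

\begin{proof}
We first show that $\Lambda'$ is not proportional to $\Lambda$ on $\Omega$. Let $\phi,\psi$ be the left and right Perron vectors of $A_0$. Let $t$, with $0<|t|<1$, be the ratio of its eigenvalues. In the context with past noise $0^\infty10^j$ and future noise $0^\infty$,
\[
e^{-\Lambda}=\frac{\phi A_1A_0^jA_1\psi}{\phi A_1A_0^{j+1}\psi}=K(1+bt^j).
\]
Here $b=0$ only if $\phi$ or $\psi$ is an eigenvector of $A_1$, and hence of $T=A_0+A_1$. That vector would be a multiple of $\mu$ or of $\one$. Since $p_G\ne p_B$ and $T$ is invertible, neither is an eigenvector of $A_1$. So $b\ne0$, and similarly $b'\ne0$.

If $\Lambda'=\lambda\Lambda$, then $\lambda>0$ and $1+b't'^j=(1+bt^j)^\lambda$ for all $j$. The first-order terms as $j\to\infty$ give $t'=t$ and $b'=\lambda b$. The second-order term then gives $\lambda=1$.

By Lemma~\ref{decay}, the ratio $P'(z)/P(z)$ now varies over $\F_2^n$ by a factor that is bounded independently of $n$. Both laws sum to one, so the ratio itself is bounded above and below. The ergodic theorem for block frequencies gives $P=P'$, a contradiction.

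The vectors $(\Lambda(\omega),\Lambda'(\omega))$ therefore span $\R^2$, and some list has sums at least $2$ for $W$ and at most $-2$ for $W'$. Long windows give noise words $w,w'$ of equal length with the following property. Replacing $w$ by $w'$ inside any word divides $P$ by at least $e$ and does not decrease $P'$. In particular $P(w)\ge eP(w')$.

Cut $z\in\F_2^n$ into blocks of length $|w|$, and let $H$ be the entropy rate of $P$ in bits. The noise is mixing. By the ergodic and Shannon--McMillan theorems there is a set of \emph{typical} words, of probability tending to one, with $P(z)=2^{-nH+o(n)}$, with at least $n_1$ blocks equal to $w$, and with at most $n_2$ blocks equal to $w'$. Here $n_1\sim nP(w)/|w|$ and $n_2\sim nP(w')/|w|$.

Choose $\delta>0$ so small that $j=\lfloor\delta n\rfloor$ satisfies $n_1-j\ge2(n_2+j)$ for large $n$. Replace $j$ blocks $w$ by $w'$ in all possible ways. Each typical word has at least $\binom{n_1}{j}$ images. Each image has at most $\binom{n_2+j}{j}\le2^{-j}\binom{n_1}{j}$ typical preimages.

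Let the \emph{rank} of $z$ be the number of $z'$ with $P'(z')\ge P'(z)$. The replacement does not increase the rank. So at most $2^{nH-j/2}$ typical words have rank at most $2^{nH+j/2}$, and their total probability tends to zero.

The capacity of $W$ is $1-H$; put $R_0=1-H-\delta/4$. For $R>R_0$, the rank of the noise exceeds $2^r$ by an exponential factor with probability tending to one. By pairwise independence and Chebyshev's inequality, its coset then contains another word that is at least as likely under $P'$, again with probability tending to one. In that event the decoder errs or fails.
\end{proof}

\subsection{Scope of the results}

Theorems~\ref{main}--\ref{onecode} concern exact agreement of decisions, as in \cite{QCRF}. A nearly optimal error probability needs far less precision. If the entries of $\mu$, $T$ and the $D_a$ are known within a factor $e^{\delta/n}$, all word probabilities are known within a factor $e^{3\delta}$. The mismatched decoder, with ties broken arbitrarily, then has error probability at most $e^{6\delta}$ times the optimum.

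We have not determined the constants in the exponents of Corollary~\ref{models}. The binary alphabet is used in an essential way in Step 2 of Lemma~\ref{rigid}, and we make no claim for larger alphabets.

\section*{Appendix}

\noindent{\sf Proof of Lemma~\ref{decay}.}
The vector $\phi_u$ is a probability row multiplied by $T$, so its entries are at least $\kappa$. The vector $\psi_v$ is $T$ multiplied by a nonzero nonnegative column, so the ratio of any two of its entries is at least $\kappa$. Every state therefore has weight at least $\kappa^2$ in the mixture $V_{u,v}$. This proves i).

For ii) we use Hilbert's projective distance $\max_{s,s'}\ln(x_sx'_{s'}/(x_{s'}x'_s))$ between positive vectors. Any two vectors $\phi_u$ are at distance at most $2\ln(1/\kappa)$, and so are any two vectors $\psi_v$.

Appending a letter $a$ to $u$, or prefixing it to $v$, acts in two stages. First the vector is restricted to the support of $D_a$ and its entries are rescaled, which does not increase the distance. Then it is multiplied by a submatrix of $T$. By Birkhoff's theorem \cite{Bi}, a matrix with entries in $[\kappa,1]$ contracts the distance by the factor $\tau$. After $m$ common letters the distance is at most $2\tau^m\ln(1/\kappa)$, and ii) follows. \hfill$\square$

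\medskip
\noindent{\sf Proof of Lemma~\ref{memory}.}
i) If the memory is at most $k$, the claim on $\Lambda$ follows from \eqref{chain}.

Conversely, suppose that $\Lambda$ has the stated property. A BAC with $p,q>0$ and $p+q<1$ is determined by $(1-p)/q$ and $(1-q)/p$. So for infinite $v$, the channel $V_{u,v}$ depends on $u$ only through its last $k$ letters.

Let $u,u'$ agree to depth $k$. By \eqref{chain} and Lemma~\ref{decay}, the ratio
\[
\frac{W(w_1\cdots w_j|u)}{W(w_1\cdots w_j|u')}
\]
converges uniformly, as $j\to\infty$, to a continuous function $\chi$ of the right-infinite word $w$. In the limit, changing one letter of $w$ multiplies numerator and denominator by the same factor. So $\chi$ is invariant under finitely many changes, and by continuity it is constant. Summing over all outputs, with the inputs fixed, gives $\chi=1$. Summing over all outputs but the first gives $V_u=V_{u'}$.

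ii) Suppose that no such $u,a,a',v$ exist. By \eqref{chain}, for any $u$ and any finite $v$, the number $F_y=W(v\,|\,u(x,y))$ does not depend on $x$. The sum
\[
\sum_yV_u(x,y)F_y=\phi_uTA_v\one
\]
does not depend on $x$ either. The two rows of $V_u$ differ, so $F_0=F_1$. Hence $V_{uav}(b)=W(vb|ua)/W(v|ua)$ does not depend on the letter $a$ at all. The continuous function $u\mapsto V_u$ is thus invariant under finitely many changes. It is therefore constant, and $W$ is memoryless. \hfill$\square$

\end{document}
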